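# Optimal Error Probability without Losing Instance Optimality for Linear Bandits on Continuous Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\epsilon$-best arm identification in Gaussian linear bandits on a compact arm set in $\mathbb R^d$. Existing instance-optimal methods maximize the almost sure decay rate of the *posterior* error probability. That rate does not determine how often the recommendation is actually wrong, which is a fixed-budget question. We determine the optimal exponent of the actual error probability, both Bayes and minimax, for every convex arm set and for the sphere. It equals the posterior exponent of the hardest instance. We then give an anytime algorithm that attains this exponent on convex sets. The same algorithm attains the optimal posterior exponent and the optimal fixed-confidence sample complexity at every instance more than four times easier than the hardest one, and at every instance of a centered ellipsoid. On an arbitrary compact arm set, a variant is instance-optimal everywhere, and its error exponent is optimal up to a factor $1-O(d^{-1/6})$.

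## 1. Introduction

Takemori, Umeda and Gopalan (2025) studied $\epsilon$-best arm identification on continuous arm sets under a Gaussian prior. For a given convergent recommendation rule, they found the best almost sure decay rate of the posterior probability of misidentification, and a sampling rule that attains it. They left open finite-time guarantees and the optimization of the recommendation.

The purpose of such a method is to return a good arm with high probability. The probability of failing to do so is the *expectation* of the posterior error. This expectation is dominated by exponentially rare histories, in which misleading data steer the sampling rule toward a wrong design. An almost sure limit says nothing about these histories.

This raises two questions. How fast can the actual error probability decay? Must a learner give up instance optimality to attain that rate?

Let $\lambda$ be the noise variance and $\tau^*(\theta)$ the complexity of an instance $\theta$, optimized over both the design and the recommendation (Section 3). Our contributions are as follows. All proofs are in Appendix A.

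1. **The exact exponent.** On a convex arm set, the optimal error probability after $t$ rounds is $\exp(-t/(2\lambda\max_\theta\tau^*(\theta))+o(t))$. A fixed design with a regularized recommendation attains it (Theorem 4.3). The same formula holds on the sphere, where the optimal design is not uniform (Proposition 4.5).
2. **One algorithm for three criteria.** On a convex arm set, an anytime algorithm attains this exponent, with a bound valid for every $t$ and $\theta$. It is also exactly optimal for the posterior and fixed-confidence criteria whenever $\tau^*(\theta)<\frac14\max\tau^*$. This condition holds for almost every $\theta$ once $\epsilon$ is small, and it is not needed on centered ellipsoids (Theorem 6.1).
3. **Arbitrary arm sets.** On every compact arm set, the optimal exponent is $(1+o(1))\epsilon^2/(2\lambda d)$ as $d\to\infty$. It is attained to this order by an algorithm that is exactly instance-optimal at every $\theta$ (Theorem 6.2).

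## 2. Related Work

Posterior exponents were studied by Russo (2016) for finitely many arms and by Takemori et al. (2025) for continuous arms. Asymptotic optimality at fixed confidence is due to Garivier & Kaufmann (2016). It was extended to several correct answers by Degenne & Koolen (2019), to $\epsilon$-optimal arms of linear bandits by Jourdan & Degenne (2022), and to infinitely many answers by Poiani et al. (2025). We borrow their change-of-measure argument, the furthest answer, and the idea of sticking to one optimal answer.

With a fixed budget, the two-armed Gaussian problem is solved exactly (Kaufmann et al., 2016). With many arms, the fixed-confidence exponents cannot all be attained (Carpentier & Locatelli, 2016; Degenne, 2023). Komiyama et al. (2022) describe minimax rates by a dynamic variational problem and point out that fixed-confidence algorithms can have poor fixed-budget performance. Balagopalan et al. (2026) reduce one setting to the other with a logarithmic loss.

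For $\epsilon$-optimal arms, Maiti et al. (2026) show that the high-confidence minimax sample complexity on compact sets has order $d\log(1/\delta)/\epsilon^2$. For unstructured arms, Hassidim et al. (2020) find the leading constant as the number of arms grows, and Jourdan et al. (2023) give an asymptotically optimal fixed-confidence rule with anytime error bounds. To our knowledge, the exact exponent for continuous arm sets was not known, nor was it known to be compatible with instance optimality.

Three further ideas from the literature enter our proofs. Inequality (5) is an offset bound in the spirit of Foster et al. (2021). The test in Algorithm 1 resembles the budget test of conservative bandits (Wu et al., 2016). Algorithm 2 uses the verification of candidate arms (Karnin, 2016).

## 3. Problem Formulation

**Reward Model.** The arm set $\mathcal X\subset\mathbb R^d$ is compact, spans $\mathbb R^d$ and has at least two points. In round $t$ the learner plays $x_t\in\mathcal X$, observes $y_t=\theta\cdot x_t+\omega_t$ with independent $\omega_t\sim\mathcal N(0,\lambda)$, and recommends $\zeta_t\in\mathcal X$. We write $P_\theta$ for the law given $\theta$, $P$ for the joint law under the prior $\mathcal N(0,1_d)$, and $P_t$ for the posterior.

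**Objective of the Learner.** Fix $\epsilon>0$. Define the regret of $\zeta$ and the set of parameters for which it is wrong:
$$r_\theta(\zeta)=\max_{\xi\in\mathcal X}\theta\cdot(\xi-\zeta),\qquad B(\zeta)=\{\theta:r_\theta(\zeta)\ge\epsilon\}.$$
The regret is convex in $\theta$ and affine in $\zeta$. We consider the *posterior error* $P_t(B(\zeta_t))$, the *Bayes error* $P(\theta\in B(\zeta_t))$, and the *worst-case error* $\sup_\theta P_\theta(\theta\in B(\zeta_t))$.

**Stopping Rule.** A strategy with stopping time $\tau_\delta$ is $\delta$-correct if $P_\theta(\tau_\delta<\infty,\ \theta\in B(\zeta_{\tau_\delta}))\le\delta$ for every $\theta$.

**Notations.** Let $\mathcal V=\operatorname{conv}\{xx^\top:x\in\mathcal X\}$. Each $V\in\mathcal V$ is the second moment of a distribution on at most $D=d(d+1)/2+1$ arms. For $V\succeq0$, put
$$m(\theta;V,\zeta)=\inf_{\theta'\in B(\zeta)}\|\theta'-\theta\|_V,\qquad m^*(\theta)=\max_{V\in\mathcal V,\,\zeta\in\mathcal X}m(\theta;V,\zeta),\qquad \tau^*=(m^*)^{-2}.$$
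The set $B(\zeta)$ is a union of half-spaces. Hence, for $c>0$, we have $m(\theta;V,\zeta)\ge c$ if and only if $r_\theta(\zeta)<\epsilon$ and
$$c\,u\cdot(\xi-\zeta)\le\big(\epsilon+\theta\cdot(\zeta-\xi)\big)\|u\|_V\quad\text{for all }u\in\mathbb R^d,\ \xi\in\mathcal X.\tag{1}$$
Thus $\tau^*(\theta)$ is the objective in Eq. (4) of Takemori et al. (2025), further minimized over $\epsilon$-optimal recommendations.

We use three elementary properties of $m$.

- The function $m^2$ is concave in $V$.
- The function $m$ is jointly upper semicontinuous, because the infimum may be restricted to $r_{\theta'}(\zeta)>\epsilon$. In particular, the maximum above is attained.
- Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathcal X-\mathcal X)$. Then $m$ is a Lipschitz function of $\Pi\theta$, uniformly on $\mathcal V\times\mathcal X$.

Finally, put $R=\epsilon/m^*(0)$. This number depends only on $\mathcal X$.

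## 4. Probability of Misidentification

### 4.1. Asymptotic Lower Bounds

**Lemma 4.1** (Lower bounds)**.** *For every $\theta_0\in\mathbb R^d$ and every strategy, even one that knows the horizon, the Bayes error satisfies*
$$\liminf_{t\to\infty}\tfrac1t\log P(\theta\in B(\zeta_t))\ge-\frac1{2\lambda\tau^*(\theta_0)}.\tag{2}$$
*Moreover, every strategy and every family of $\delta$-correct strategies satisfy, respectively,*
$$\liminf_{t\to\infty}\tfrac1t\log P_t(B(\zeta_t))\ge-\frac1{2\lambda\tau^*(\theta_0)}\quad P_{\theta_0}\text{-a.s.},\qquad \liminf_{\delta\to0}\frac{\mathbb E_{\theta_0}\tau_\delta}{\log(1/\delta)}\ge2\lambda\tau^*(\theta_0).\tag{3}$$

We call a strategy *instance-optimal at $\theta_0$* if both limits in (3) exist and equal these bounds.

### 4.2. The Exact Exponent on Convex Arm Sets

Let $(V_0,\zeta_0)$ be an optimal pair at $\theta=0$, and write $\|y\|_*^2=y^\top V_0^\dagger y$. By (1), every $\xi-\zeta_0$ lies in the range of $V_0$ and satisfies $\|\xi-\zeta_0\|_*\le R$. For convex $\mathcal X$, define the regularized recommendation
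$$\zeta(\nu)=\operatorname*{argmax}_{\zeta\in\mathcal X}\Big\{\nu\cdot\zeta-\frac{\epsilon}{2R^2}\|\zeta-\zeta_0\|_*^2\Big\}.$$

**Lemma 4.2.** *If $\mathcal X$ is convex, then for all $\nu,\theta\in\mathbb R^d$ and $\xi\in\mathcal X$,*
$$\nu\cdot(\xi-\zeta(\nu))\le\frac\epsilon2-\frac{\epsilon}{2R^2}\|\xi-\zeta(\nu)\|_*^2,\tag{4}$$
$$r_\theta(\zeta(\nu))\le\frac\epsilon2+\frac{R^2}{2\epsilon}\|\theta-\nu\|_{V_0}^2.\tag{5}$$

**Theorem 4.3** (Exact exponent)**.** *Let $\mathcal X$ be convex. Then $\max_\theta\tau^*(\theta)=R^2/\epsilon^2$. Over all adaptive strategies, the smallest Bayes error and the smallest worst-case error after $t$ rounds are both*
$$\exp\Big(-\frac{\epsilon^2t}{2\lambda R^2}+o(t)\Big).$$
*More precisely, let $w_0=\mathbb E\max_\xi g\cdot(\xi-\zeta_0)$ with $g\sim\mathcal N(0,V_0^\dagger)$. For $t>D$, a non-adaptive strategy has worst-case error at most*
$$\exp\Big(-\frac{1}{2R^2}\big(\epsilon\sqrt{(t-D)/\lambda}-4w_0\big)_+^2\Big).$$

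The choice of recommendation matters. On $[-1,1]$, the greedy rule errs when $\theta=\epsilon/2$ and the estimate is negative. Its exponent is a quarter of the optimal one.

### 4.3. Values of the Exponent

**Lemma 4.4.** *For every arm set, $R^2\ge(d-1)^2/d$ and $\epsilon^2\tau^*(\theta)\le(\sqrt d+1)^2$ for all $\theta$. If $\mathcal X$ is convex, then $R^2\le d$, with equality when $\mathcal X=-\mathcal X$.*

**Proposition 4.5** (The sphere)**.** *Let $\mathcal X$ be the unit sphere and $d\ge2$. The conclusions of Theorem 4.3 hold with $R=\sqrt d+1$. An optimal design puts mass $1/\sqrt d$ on $e_1$ and divides the rest equally among $e_2,\dots,e_d$.*

By comparison, the uniform design has $m(0;1_d/d,\zeta)=\epsilon/(2\sqrt d)$ for every $\zeta$ on the sphere. Its exponent is therefore smaller by a factor approaching four.

## 5. An Anytime Algorithm

The fixed design of Theorem 4.3 ignores the instance. Our algorithm instead follows the instance-optimal design for as long as the resulting data justify the rounds spent on it.

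### 5.1. Evidence, Recommendation and Stopping Rule

Rounds are grouped into *blocks*, whose arms are fixed when the block starts. A block of design $V=\sum_x\pi(x)xx^\top$ and weight $k$ plays each support point $\lceil k\pi(x)\rceil$ times. It has at most $k+D$ rounds, and its Gram matrix satisfies $U\succeq kV$.

The *loss* of a block is its sum of squared residuals at $\theta$, minus the minimum of that sum. It equals $\|\theta-\nu\|_U^2$, where $\nu$ is a least squares estimate from that block. Let $L$ be the sum of the losses of all completed blocks.

For any nonnegative quadratic function $L$, define the *evidence*
$$W(L;\zeta)=\inf_{\theta\in B(\zeta)}L(\theta),\qquad W(L)=\max_{\zeta\in\mathcal X}W(L;\zeta).$$
We always recommend a maximizer of $W(L;\cdot)$. Consequently, **a wrong recommendation implies $L(\theta)\ge W(L)$** at the true parameter.

Given the past, the loss of a block at the true parameter is $\lambda$ times a chi-squared variable with at most $d$ degrees of freedom. So the total loss of the first $J$ blocks is stochastically dominated by $\lambda\chi^2_{dJ}$, and
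$$P_\theta\big(L(\theta)\ge\lambda(\sqrt{dJ}+x)^2\big)\le e^{-x^2/2}\qquad(x\ge0).\tag{6}$$
We stop after block $J$ if
$$W(L)\ge\lambda\Big(\sqrt{dJ}+\sqrt{2\log(J(J+1)/\delta)}\Big)^2.\tag{7}$$
This rule is $\delta$-correct by (6) and a union bound.

### 5.2. Proposed Method

**Selection of an Optimal Pair.** Fix a continuous surjection $\varphi$ from the Cantor set onto $\mathcal X$, and put $\iota(\zeta)=\min\varphi^{-1}(\zeta)$. The index $\iota$ is injective and lower semicontinuous. We use it to choose among nearly optimal answers.

**Credit.** The algorithm takes a baseline design $V_0$, a rate $\kappa$, and a *credit* functional $K$. It has two versions.

- *Convex version.* Take $V_0$ from Section 4.2, $\kappa=\epsilon^2/R^2$, and
$$K(L)=\inf_{n\ge0,\ \nu\in\mathbb R^d}\big\{W(L+n\|\cdot-\nu\|_{V_0}^2)-\kappa n\big\}.\tag{8}$$
This is the amount that $L$ is certain to add to the guaranteed evidence of any baseline data.
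- *General version.* Let $\eta=\min(d^{-1/6},1/6)$. Take $\kappa=(1-\eta)\epsilon^2/(\sqrt d+1)^2$ and $K=W$. Let $V_0$ satisfy $\max_x\|x\|^2_{V_0^{-1}}=d$. Such a design exists by Kiefer & Wolfowitz (1960).

In both versions $0\le K\le W$, by (5) in the convex case. Moreover, $K$ is monotone and positively homogeneous, and $K(L+c)=K(L)+c$ for constants $c\ge0$.

**Algorithm 1** Guarded tracking

```
Initialize: L_b = L_tr = 0 and n_b = n_tr = 0.
for stage k = 1, 2, ... do
    if k is not a square and K(L_tr) ≥ κ n_tr − k^(3/2) then
        // Tracking block.
        Let θ̂ minimize L.
        Among pairs (V, ζ) with m(θ̂; V, ζ) ≥ m*(θ̂) − k^(−1/5),
            choose one with the smallest ι(ζ).
        Play a block of design V and weight k.
        Add its loss to L_tr and add k to n_tr.
    else
        // Baseline block.
        Play a block of design V_0 and weight k.
        Add its loss to L_b and add k to n_b.
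    end if
    // General version only: checkpoints.
    if k = ⌈(1+η)^i⌉ for some integer i ≥ 0 then run Algorithm 2.
end for
```

**Verification.** On a nonconvex set, two answers cannot be averaged. The general version therefore compares candidates by playing them. Put $s=(1-5\eta)/(1+5\eta)$.

**Algorithm 2** Verification after stage $k$

```
n = k(k+1)/2,  c = κn − κk − k^(3/2),  N = ⌈n/(dη²)⌉
if W(L) ≥ s²c then return
L' = L_b
for at most ⌈1/η²⌉ iterations do
    Let μ minimize L', and let x maximize μ·x over the arms.
    Play x for N rounds as one block, and add its loss to L'.
    Let μ' minimize the new L'.
    if |(μ' − μ)·ξ| ≤ ηε for all arms ξ then break
end for
Play a maximizer ζ' of W(L_tr; ·) for N rounds as one block.
```

The sampling rule depends on neither the horizon nor $\delta$. All choices are made measurably.

## 6. Optimality of the Proposed Method

### 6.1. Main Results

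**Theorem 6.1** (Convex arm sets)**.** *Let $\mathcal X$ be convex, and run the convex version.*

1. *There is a constant $C=C(\mathcal X,\epsilon,\lambda)$ such that, for every $t$ and every $\theta\in\mathbb R^d$,*
$$P_\theta(\theta\in B(\zeta_t))\le\exp\Big(-\frac{\epsilon^2t}{2\lambda R^2}+Ct^{3/4}\Big).$$
*Hence the Bayes and worst-case exponents are optimal.*
2. *The algorithm is instance-optimal at every $\theta$ with $\tau^*(\theta)<R^2/(4\epsilon^2)$. At every other $\theta$, it is within a factor four of both bounds in (3).*
3. *If $\mathcal X$ is a solid ellipsoid centered at the origin and $d\ge2$, the algorithm is instance-optimal at every $\theta$.*

The condition in part 2 is generic. Almost every $\theta$ has a unique best arm $\zeta$. For any fixed positive definite $V\in\mathcal V$, compactness then gives
$$\epsilon^2\tau^*(\theta)\le\max_\xi\frac{\epsilon^2\|\xi-\zeta\|^2_{V^{-1}}}{(\epsilon+r_\theta(\xi))^2}\longrightarrow0\qquad(\epsilon\to0).$$

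**Theorem 6.2** (Arbitrary arm sets)**.** *On every arm set, the general version is instance-optimal at every $\theta$. Its worst-case error decays exponentially, with exponent at least*
$$(1-C_0d^{-1/6})\frac{\epsilon^2}{2\lambda d},$$
*where $C_0$ is universal. For $d\ge3$, no strategy has a Bayes exponent above $\epsilon^2/(2\lambda(d-2))$.*

Neither theorem assumes bounded $\theta$, a unique optimal answer, or a nonsingular optimal design.

### 6.2. Convergence Analysis

The test in Algorithm 1 protects the error probability on every history. The remaining issue is whether it interferes on typical histories.

Call $\theta$ *compatible* if there is $a>0$ such that, for all $V\in\mathcal V$,
$$W(\|\cdot-\theta\|_V^2)\ge m^*(\theta)^2-a\quad\Longrightarrow\quad K(\|\cdot-\theta\|_V^2)\ge\kappa+a.\tag{9}$$
Let $L_k$ and $t_k$ be the total loss and the number of rounds after stage $k$.

**Proposition 6.3.** *Let $\theta$ be compatible and $\rho>0$. There are $c,C>0$ such that, with $P_\theta$-probability at least $1-C\exp(-ck^{1/4})$,*
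$$W(L_k)\ge(1-\rho)\,m^*(\theta)^2k^2/2\qquad\text{and}\qquad t_{k+1}\le(1+\rho)k^2/2.$$

### 6.3. Sufficient Conditions for Compatibility

In the general version, every $\theta$ is compatible by Lemma 4.4. In the convex version, tracking data and baseline data may support different answers, so their evidence need not add. The next result shows that a fixed share always survives.

**Proposition 6.4** (Merging evidence)**.** *If $\mathcal X$ is convex, the credit (8) satisfies $K(L)\ge W(L)/4$ for every nonnegative quadratic $L$. In particular, $\theta$ is compatible whenever $\tau^*(\theta)<R^2/(4\epsilon^2)$.*

**Proposition 6.5** (Ellipsoids)**.** *If $\mathcal X$ is a solid ellipsoid centered at the origin and $d\ge2$, every $\theta\ne0$ is compatible in the convex version.*

## 7. Concluding Remarks

### 7.1. Conclusion

On convex arm sets, the hardest instance of the posterior problem determines the optimal decay rate of the actual error probability. A learner can secure this rate at all times and still be exactly instance-optimal on all instances that are more than four times easier. In high dimension, the two goals are asymptotically compatible on every arm set and at every instance.

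### 7.2. Limitations and Future Work

We do not know whether the factor four in Theorem 6.1 can be removed for all convex sets. Theorem 6.2 is sharp only as $d\to\infty$, and the exact exponent of a general nonconvex set in fixed dimension remains open. Our results are statistical: we make no claim about the cost of computing the designs, the evidence or the credit.

## A. Proofs

### A.1. Overview of the Proofs

Appendices A.2 and A.3 prove the results of Section 4. Appendix A.4 proves the conditions for compatibility, and Appendix A.5 gives the convergence analysis. Appendices A.6 and A.7 complete the main theorems.

### A.2. Proof of Lemma 4.1

Fix $a>0$ and put $q=m^*(\theta_0)^2+a$. For each $(V,\zeta)$ there is $\theta'$ with $r_{\theta'}(\zeta)>\epsilon$ and $\|\theta'-\theta_0\|_V^2<q$. Both inequalities persist on a small ball around $\theta'$ and a neighborhood of $(V,\zeta)$. By compactness, finitely many balls serve all pairs $(V,\zeta)$.

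Under $P_{\theta_0}$, let $Z_t=\sum_{i\le t}\omega_ix_i$ and $V_t=t^{-1}\sum_{i\le t}x_ix_i^\top$. The likelihood ratio of $\theta'$ to $\theta_0$ is
$$\Lambda_t(\theta')=\exp\Big(\frac{(\theta'-\theta_0)\cdot Z_t}{\lambda}-\frac{t\|\theta'-\theta_0\|^2_{V_t}}{2\lambda}\Big).$$
The ball serving $(V_t,\zeta_t)$ lies in $B(\zeta_t)$, and on it
$$\Lambda_t\ge\exp(-tq/(2\lambda)-C\|Z_t\|).\tag{10}$$
The martingale $Z_t$ has increments of bounded variance. Hence $Z_t/t\to0$ a.s., and $P_{\theta_0}(\max_{t\le T}\|Z_t\|>T^{2/3})=O(T^{-1/3})$ uniformly over strategies.

Let $\gamma$ be the prior. The Bayes error equals $\mathbb E_{\theta_0}\int_{B(\zeta_t)}\Lambda_t\,d\gamma$, so (10) bounds it below by $\exp(-tq/(2\lambda)-o(t))$.

The posterior error equals $\int_{B(\zeta_t)}\Lambda_t\,d\gamma\big/\int\Lambda_t\,d\gamma$. The denominator is a nonnegative martingale and is therefore a.s. bounded. So the same lower bound holds almost surely.

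For a $\delta$-correct strategy, sum the error probabilities at the centers of the balls and change measure. By (10),
$$P_{\theta_0}(\tau_\delta\le T)\le C\delta\exp\big(Tq/(2\lambda)+CT^{2/3}\big)+O(T^{-1/3}).$$
The right side tends to zero for $T=(1-a)2\lambda\log(1/\delta)/q$. Letting $a\to0$ proves all three bounds. □

### A.3. Proofs for Sections 4.2 and 4.3

*Proof of Lemma 4.2.* Put $\zeta=\zeta(\nu)$. First-order optimality on the convex set $\mathcal X$ gives
$$\nu\cdot(\xi-\zeta)\le\frac\epsilon{R^2}(\zeta-\zeta_0)^\top V_0^\dagger(\xi-\zeta)=\frac{\epsilon}{2R^2}\big(\|\xi-\zeta_0\|_*^2-\|\zeta-\zeta_0\|_*^2-\|\xi-\zeta\|_*^2\big).$$
This proves (4). To obtain (5), add the inequality
$$(\theta-\nu)\cdot(\xi-\zeta)\le\frac{R^2}{2\epsilon}\|\theta-\nu\|^2_{V_0}+\frac\epsilon{2R^2}\|\xi-\zeta\|_*^2$$
and maximize over $\xi$. □

*Proof of Theorem 4.3.* By (5), $m(\nu;V_0,\zeta(\nu))\ge\epsilon/R$ for every $\nu$. Thus $\tau^*$ is largest at $0$, and (2) gives the lower bound.

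For the upper bound, play one block of design $V_0$ and weight $n=t-D$. Recommend $\zeta(\nu)$, where $\nu$ is a least squares estimate. By (4), an error implies
$$Z:=\sup_{y\in\mathcal X-\mathcal X}\frac{2(\theta-\nu)\cdot y}{1+\|y\|_*^2/R^2}\ge\epsilon.$$
For $y$ in the range of $V_0$, the variable $(\theta-\nu)\cdot y$ is centered Gaussian with variance at most $\lambda\|y\|_*^2/n$. So every variable in the supremum has variance at most $\lambda R^2/n$. The Sudakov–Fernique inequality gives $\mathbb EZ\le4w_0\sqrt{\lambda/n}$. The Borell–TIS inequality now yields the stated bound. □

*Proof of Lemma 4.4.* Choose coordinates in which a Kiefer–Wolfowitz design $\pi$ has second moment $1_d$. Then $\|x\|^2\le d$ on $\mathcal X$ and $\operatorname{tr}V\le d$ on $\mathcal V$.

For $\zeta\in\mathcal X$, put $S=\mathbb E_\pi(\xi-\zeta)(\xi-\zeta)^\top$. We have $S\succeq1_d-\bar x\bar x^\top$, where $\bar x$ is the mean of $\pi$. For $V\succ0$, the Cauchy–Schwarz inequality gives
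$$\max_\xi\|\xi-\zeta\|^2_{V^{-1}}\ge\operatorname{tr}(V^{-1}S)\ge(\operatorname{tr}S^{1/2})^2/\operatorname{tr}V.\tag{11}$$
Singular $V$ is handled by adding a vanishing multiple of $1_d$. Hence $R^2\ge(d-1)^2/d$. If $\mathcal X=-\mathcal X$, we may take $\bar x=0$, and then $R^2\ge d$.

If $\mathcal X$ is convex, let $\zeta$ be its point nearest to the origin. Then $\|\xi-\zeta\|^2\le\|\xi\|^2\le d$, so $R^2\le d$.

Finally, let $\zeta$ be a best arm for $\theta$, and put $V=(1-p)1_d+p\zeta\zeta^\top$ with $p=1/(\sqrt d+1)$. Then
$$u\cdot(\xi-\zeta)\le\sqrt d\|u\|+|u\cdot\zeta|\le(\sqrt d+1)\|u\|_V.$$
By (1), $m^*(\theta)\ge\epsilon/(\sqrt d+1)$. □

*Proof of Proposition 4.5.* Given $\zeta$, apply (11) with $\xi$ uniform on $\{\xi\in\mathcal X:\xi\cdot\zeta=-1/\sqrt d\}$. Here $\operatorname{tr}V=1$ and $\operatorname{tr}S^{1/2}=\sqrt d+1$. Together with Lemma 4.4, this gives $R=\sqrt d+1$.

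Scale so that $\epsilon=1$, and put $p=\sqrt d/(\sqrt d+1)$. The stated design $V_0$ satisfies $V_0^{-1}/R^2=\operatorname{diag}(p(1-p),p,\dots,p)$.

Write $\zeta=(z,v)\in\mathbb R\times\mathbb R^{d-1}$. Let $\zeta$ maximize $\nu\cdot\zeta-p\|v\|^2/2$ over the unit ball. The objective is linear in $z$, so a maximizer can be taken on the sphere. For a unit vector $\xi=(z',v')$, optimality gives $\nu\cdot(\xi-\zeta)\le p\,v\cdot(v'-v)$. Therefore
$$\frac{\|\xi-\zeta\|_*^2}{R^2}+2\nu\cdot(\xi-\zeta)\le p(1-p)(z'-z)^2+p(z^2-z'^2)=z^2-\big(pz'+(1-p)z\big)^2\le1.$$
This is (4). The proofs of (5) and Theorem 4.3 use convexity only through (4). □

### A.4. Proofs of Propositions 6.4 and 6.5

The following lemma does not require convexity of $\mathcal X$.

**Lemma A.1.** *Let $E=\{\theta:\|\theta-\mu\|_A<\rho\}$, where $A\succeq0$ and $\rho>0$. Suppose that some arm has regret less than $e$ throughout $E$. Then there is an arm $\zeta$ with $r_\mu(\zeta)\le e/2$ and*
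$$r_{\mu+\sigma u}(\zeta)<e(1+\sigma)/2\qquad\text{whenever }\mu+u\in E,\ 0<\sigma\le1.$$

*Proof.* Let $\zeta$ be the given arm, $x$ a best arm for $\mu$, and $\Delta=r_\mu(\zeta)$. Since $E$ is symmetric about $\mu$, we have $|u\cdot(x-\zeta)|<e-\Delta$ whenever $\mu+u\in E$. If $\Delta>e/2$, it follows that $x$ is better than $\zeta$ throughout $E$, and we replace $\zeta$ by $x$. The last claim follows from convexity of the regret in $\theta$. □

*Proof of Proposition 6.4.* Scale so that $\epsilon=1$. Fix $n$ and $\nu$, and put $L_2=n\|\cdot-\nu\|^2_{V_0}$, $\beta=\kappa n$ and $\zeta_2=\zeta(\nu)$. By (5),
$$L_2(\theta)\ge\beta\,(2r_\theta(\zeta_2)-1).\tag{12}$$
We must show that $W(L+L_2)\ge\beta+W(L)/4$.

Constants add to $W$ in full, so we may assume $L=\|\cdot-\mu\|_A^2$. If $W(L)=0$, the answer $\zeta_2$ suffices. Otherwise normalize so that $W(L)=1$. The claim is immediate for $\beta\le3/4$, so assume $\beta>3/4$.

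Lemma A.1 provides an arm $\zeta_1$ with $r_\mu(\zeta_1)\le1/2$ and
$$L(\theta)\ge\min\{1,(2r_\theta(\zeta_1)-1)_+^2\}.\tag{13}$$
Put $H(\theta)=\theta\cdot(\zeta_2-\zeta_1)$ and $w=1-H(\mu)>0$. Applying (1) with $\xi=\zeta_2$ and $u=\pm(\theta-\mu)$ gives
$$L(\theta)\ge\Big(1+\frac{H(\theta)-1}{w}\Big)^2.\tag{14}$$

For $g\in[0,1]$, let $\alpha=g/(2\beta)\le1$ and $\zeta=\alpha\zeta_1+(1-\alpha)\zeta_2\in\mathcal X$. Take $\theta\in B(\zeta)$ and write $H=H(\theta)$. Then $r_\theta(\zeta_2)\ge1-\alpha H$ and $r_\theta(\zeta_1)\ge1+(1-\alpha)H$. By (12), $L_2(\theta)\ge\beta-gH$. It remains to choose $g$, independently of $\theta$, so that $L(\theta)-gH\ge1/4$.

If $w\ge2$, take $g=2(1-1/w)/w$. The tangent of (14) at $H=0$ gives $L-gH\ge(1-1/w)^2\ge1/4$.

If $w<2$, take $g=2/3$. There are three cases.

- For $H\ge1$, (14) gives $L\ge H$, so $L-gH\ge1/3$.
- For $0\le H\le1$, (13) gives $L\ge1$, so $L-gH\ge1/3$.
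- For $H<0$, (13) gives $L-gH\ge(1+2H)_+^2-2H/3\ge11/36$.

This proves $K\ge W/4$. Condition (9) follows whenever $m^*(\theta)^2>4\kappa$. □

*Proof of Proposition 6.5.* By a linear change of coordinates and scaling, let $\mathcal X$ be the unit ball and $\epsilon=1$. Then $\kappa=1/d$. Put $h=\|\theta\|>0$.

*Step 1: a bound on the credit.* Suppose that $m=m(\theta;V,\zeta)>0$ and $r_\theta(\zeta)\le1/2$. Put $b=1+\theta\cdot\zeta$, so that $b\ge h+1/2$.

Given $\theta'$, let $\xi$ be its best arm, $w=b-\theta\cdot\xi$ and $\sigma=\|\theta'-\theta\|_V/m$. By (1), $r_{\theta'}(\zeta)-1\le w(\sigma-1)$. Since $(\sigma-w/b)^2\ge0$ and $|w-b|\le h$,
$$\sigma^2\ge1-\frac{h^2}{b^2}+\frac2b\big(r_{\theta'}(\zeta)-1\big).$$
Multiply by $m^2$ and add (12). The two regret terms combine into a positive multiple of $r_{\theta'}(\bar\zeta)-1$, where $\bar\zeta$ is a convex combination of $\zeta$ and $\zeta_2$ that does not depend on $\theta'$. Hence
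$$K(\|\cdot-\theta\|_V^2)\ge m^2(1-h^2/b^2).\tag{15}$$

*Step 2: reduction to optimal pairs.* By Lemma A.1, the restriction $r_\theta(\zeta)\le1/2$ loses no evidence. Every sequence of asymptotically optimal pairs has an optimal limit point. So it suffices to show that $F(1-h^2/b^2)>1$ for every optimal pair with $r_\theta(\zeta)\le1/2$, where $F=d\,m^*(\theta)^2$.

*Step 3: the case $h\ge1$.* An arm with gap $\Delta$ satisfies $\|\xi-\theta/h\|^2\le2\Delta/h$, and $(1+\Delta)^2\ge4\Delta$. So the pair $(1_d/d,\theta/h)$ gives $F\ge2h$. It follows that
$$F(1-h^2/b^2)\ge\frac{2h(h+1/4)}{(h+1/2)^2}>1.$$

*Step 4: the case $h<1$.* With $w=1+h^2-\theta\cdot\xi$, we have $\|\xi-\theta\|^2\le2w-1-h^2\le w^2/(1+h^2)$. So the pair $(1_d/d,\theta)$ gives $F\ge1+h^2$.

For an optimal pair, add (1) at $(u,\xi)$ and at $(-u,-\xi)$. This gives $V\succeq(m^2/b^2)1_d$, and taking traces gives $F\le b^2$.

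Equality would force $V=1_d/d$. Then (1) would give $\|\xi-\zeta\|+\|\xi+\zeta\|\le2$ for every unit vector $\xi$. Taking $\xi\perp\zeta$ yields $\zeta=0$ and $F=b^2=1$, a contradiction. Thus $F<b^2$, and $F(1-h^2/b^2)>F-h^2\ge1$. □

### A.5. Convergence Analysis

**Lemma A.2.** *Fix $\theta$ and $C>0$. There are an arm $\zeta_\theta$ and a deterministic sequence $a_k\to0$ with the following property. If $\|\Pi(\hat\theta-\theta)\|\le Ck^{-1/4}$, the design $V$ selected at stage $k$ satisfies $m(\theta;V,\zeta_\theta)\ge m^*(\theta)-a_k$.*

*Proof.* The answers appearing in optimal pairs at $\theta$ form a compact set. Let $\zeta_\theta$ minimize $\iota$ on this set. Consider any sequence of admissible estimates $\hat\theta_k$, with selected pairs $(V_k,\zeta_k)$.

By the Lipschitz property and $k^{-1/4}=o(k^{-1/5})$, every optimal pair at $\theta$ is eventually eligible. Thus eventually $\iota(\zeta_k)\le\iota(\zeta_\theta)$, and $m_k:=m(\theta;V_k,\zeta_k)\to m^*(\theta)$. By semicontinuity, every limit point is an optimal pair whose index is at most $\iota(\zeta_\theta)$. Since $\iota$ is injective, $\zeta_k\to\zeta_\theta$.

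The numbers $m_k$ are eventually bounded away from zero. Applying (1) to $\pm u$ therefore gives $\|\Pi u\|\le C'\|u\|_{V_k}$. Using (1) again,
$$m_k\,u\cdot(\xi-\zeta_\theta)\le\big(\epsilon+\theta\cdot(\zeta_\theta-\xi)+C''\|\zeta_k-\zeta_\theta\|\big)\|u\|_{V_k}.$$
Moreover, $\epsilon+\theta\cdot(\zeta_\theta-\xi)\ge\epsilon-r_\theta(\zeta_\theta)>0$. Hence $\liminf_k m(\theta;V_k,\zeta_\theta)\ge m^*(\theta)$. The sequence of estimates was arbitrary, which gives the uniform statement. □

*Proof of Proposition 6.3.* On every history, the first $k$ stages contain $O(k)$ blocks and $O(k^2)$ rounds. By (6), for a suitable $C_1$ the event
$$G_j=\{L_k(\theta)\le C_1k\text{ for all }k\ge j\}$$
has probability at least $1-Ce^{-cj}$. Work on $G_j$, with $\alpha>0$ small and $j$ above a deterministic threshold.

The square stages before stage $k$ have total weight of order $k^{3/2}$, and $\|\Pi u\|\le C\|u\|_{V_0}$. So the estimate at each stage $k>j$ satisfies $\|\Pi(\hat\theta-\theta)\|\le Ck^{-1/4}$. By Lemma A.2, every tracking design after stage $j$ satisfies $m(\theta;V,\zeta_\theta)^2\ge m^*(\theta)^2-\alpha$.

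Let $\bar V$ be the weighted average of these designs so far, and let $n'\ge n_{\rm tr}-j^2$ be their total weight. By concavity, $\bar V$ satisfies the same bound. Apply
$$\|\theta'-\nu\|_U^2\ge(1-\alpha)\|\theta'-\theta\|_U^2-\|\theta-\nu\|_U^2/\alpha$$
to each block and sum. This gives
$$L_{\rm tr}+C_1k/\alpha\ge(1-\alpha)\,n'\,\|\cdot-\theta\|^2_{\bar V}.\tag{16}$$

For small $\alpha$, compatibility and (16) imply $K(L_{\rm tr})\ge\kappa n_{\rm tr}-\kappa j^2-C_1k/\alpha$. So the test passes at every stage $k\ge j^2$.

For $k\ge j^3$, it follows that $n'=k^2/2-O(k^{3/2})$. Then (16) gives
$$W(L_{\rm tr})\ge(1-\alpha)(m^*(\theta)^2-\alpha)\,k^2/2-O(k^{3/2}).$$
This proves the first claim.

Compatibility implies $m^*(\theta)^2>\kappa$. So Algorithm 2 plays no rounds after stage $j^3$, and its earlier calls use $O(j^6)$ rounds. For $k\ge j^4$ we obtain $t_{k+1}=k^2/2+O(k^{3/2})$. Taking $j=\lfloor k^{1/4}\rfloor$ completes the proof. □

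**Lemma A.3.** *Suppose that the conclusion of Proposition 6.3 holds at $\theta$ with a number $q>0$ in place of $m^*(\theta)^2$. Then*
$$\limsup_{t\to\infty}\tfrac1t\log P_t(B(\zeta_t))\le-\frac q{2\lambda}\quad P_\theta\text{-a.s.},\qquad\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}\le\frac{2\lambda}q.$$
*In particular, the algorithm is instance-optimal at every compatible $\theta$.*

*Proof.* By the Borel–Cantelli lemma, almost surely $W(L)\ge(q-o(1))t$ and $L(\theta)=o(t)$ at time $t$. Also, the unfinished block $I$ has $o(t)$ rounds.

Put $Q(\theta')=\lambda\|\theta'\|^2+\sum_{i\le t}(y_i-\theta'\cdot x_i)^2$. Under the posterior, $(Q-\min Q)/\lambda$ has law $\chi_d^2$. For $\theta'\in B(\zeta_t)$,
$$Q(\theta')-\min Q\ge Q(\theta')-Q(\theta)\ge W(L)-L(\theta)-\sum_{i\in I}\omega_i^2-\lambda\|\theta\|^2\ge(q-o(1))t.$$
The last step uses the strong law of large numbers. The chi-squared tail bound proves the first claim.

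The threshold (7) after stage $k$ is at most $2\lambda(1+\rho)\log(1/\delta)+C_\rho k$. Let $k_\delta$ be the first stage at which $(1-\rho)qk^2/2$ exceeds this number. For $k\ge k_\delta$, the algorithm has stopped by stage $k$ except with probability $C\exp(-ck^{1/4})$. Since $t_k=O(k^2)$ on every history,
$$\mathbb E_\theta\tau_\delta\le(1+\rho)k_\delta^2/2+O(1).$$
Letting $\delta\to0$ and then $\rho\to0$ proves the second claim. □

### A.6. Proof of Theorem 6.1

Consider the last tracking stage up to stage $k$, if there is one. The test passed there, and $K$ is monotone. So in both versions, on every history, after stage $k$ we have
$$K(L_{\rm tr})\ge\kappa n_{\rm tr}-\kappa k-k^{3/2}.\tag{17}$$

By convexity of the squared seminorm, $L_b\ge n_b\|\cdot-\bar\nu\|_{V_0}^2$, where $\bar\nu$ is the weighted average of the baseline estimates. Definition (8) and inequality (17) give
$$W(L_k)\ge\kappa n_b+K(L_{\rm tr})\ge\kappa k^2/2-O(k^{3/2}).\tag{18}$$

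In the convex version, $t_k=k^2/2+O(k)$. An error at time $t$ therefore forces the loss of the first $\lceil\sqrt{2t}\rceil$ blocks, evaluated at $\theta$, to be at least $\kappa t-O(t^{3/4})$. Part 1 follows from (6), and its optimality from Theorem 4.3.

The first claim of part 2 follows from Proposition 6.4 and Lemma A.3. By (18), Lemma A.3 also applies at every $\theta$ with $q=\kappa$. At the remaining instances $\kappa\ge m^*(\theta)^2/4$, which proves the second claim.

Part 3 follows from Proposition 6.5 for $\theta\ne0$, and from $\kappa=m^*(0)^2$ for $\theta=0$. □

### A.7. Proof of Theorem 6.2

Every $\theta$ is compatible, so Lemma A.3 gives instance optimality. The upper bound on the Bayes exponent follows from (2) at $\theta_0=0$ and Lemma 4.4. It remains to bound the worst-case error.

We first show that, on every history, Algorithm 2 ends with
$$W(L)\ge s^2c.\tag{19}$$
Assume that it does not return immediately. Put $\beta=\epsilon^2n_b/d$. The Gram matrix $A'$ of $L'$ dominates $n_bV_0$, so
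$$\|u\|_{A'}^2\ge\beta\max_\xi(u\cdot\xi)^2/\epsilon^2.\tag{20}$$

*Step 1: the loop.* We claim that the last arm $x$ has regret less than $(1+3\eta)\epsilon$ on $\{L'<\beta\}$.

By (20), each iteration that does not break raises $\min L'$ by at least $\eta^2\beta$. If the loop never breaks, the set $\{L'<\beta\}$ is therefore empty.

If it breaks, then $r_{\mu'}(x)\le2\eta\epsilon$. When $L'(\theta)<\beta$, inequality (20) gives $\max_\xi|(\theta-\mu')\cdot\xi|<\epsilon$. Also, $A'\succeq Nxx^\top$ gives $|(\theta-\mu')\cdot x|<\eta\epsilon$. Adding these three bounds proves the claim.

*Step 2: comparison of the candidates.* Let $E=\{L<c\}$, where $L$ is the final total loss. If $E$ is empty, (19) holds. Otherwise let $\bar\mu$ minimize $L$.

By (17) and $\kappa\le\epsilon^2/d$, we have $c\le W(L_{\rm tr})+\beta$. Since $L\ge L_{\rm tr}+L'$, every $\theta\in E$ satisfies $L_{\rm tr}(\theta)<W(L_{\rm tr})$ or $L'(\theta)<\beta$. So at least one of $\zeta'$ and $x$ has regret less than $(1+3\eta)\epsilon$ at $\theta$.

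Both arms were played $N$ times, and $c\le\epsilon^2n/d$. Hence their values at $\theta$ and at $\bar\mu$ differ by less than $\eta\epsilon$. The arm that is better at $\bar\mu$ thus has regret less than $e=(1+5\eta)\epsilon$ throughout $E$.

Every $\theta$ with $L(\theta)<s^2c$ has the form $\bar\mu+su$ with $\bar\mu+u\in E$. Since $e(1+s)/2=\epsilon$, Lemma A.1 proves (19).

*Step 3: counting rounds.* A call of Algorithm 2 uses at most $2n/(d\eta^4)+O(1)$ rounds. Summing over the geometric sequence of checkpoints gives
$$t_k\le\Big(1+\frac2{d\eta^5}+o(1)\Big)\frac{k^2}2.$$
The evidence never decreases, and consecutive checkpoints have ratio $1+\eta+o(1)$. Apply (19) at the last completed checkpoint before time $t$. Uniformly over histories,
$$W(L)\ge\frac{s^2\kappa}{(1+\eta)^2\big(1+2/(d\eta^5)\big)}\,t-o(t).$$

Only $O(\sqrt t)$ blocks are completed by time $t$. By (6), the worst-case exponent is at least the displayed coefficient divided by $2\lambda$. This is positive for every $d$. For $d\ge6^6$ we have $1/(d\eta^5)=\eta=d^{-1/6}$, so the coefficient is $(1-O(d^{-1/6}))\epsilon^2/d$. Smaller dimensions are covered by taking $C_0\ge6$. □
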